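# Spectrum-Preserving Tucker Compression: Bounds of Optimal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$k$ approximation of a matrix is spectrum preserving if it reproduces the $k$ largest singular values up to a bounded factor. We ask whether one Tucker compression, that is, one orthogonal projection onto $k$ dimensions in every mode, can do this for all the unfoldings of a tensor at once. We show that it can. For real $n\times\cdots\times n$ tensors of order $d\ge3$ and $1\le k\le n$, the best worst-case factor is
$$\min\{n^{(d-2)/2},\ (n/k)^{(d-1)/2}\},$$
up to constants that depend only on $d$. For fixed $d$, a randomized algorithm attains this order in expected polynomial time without oversampling, although our constants are large. For $2\le k\le n/2$ we also show that no compression method is both spectrum preserving and quasi-optimal in the Frobenius norm. An additional error of $\delta$ times the norm of the tensor removes the conflict. It costs a factor $\delta^{-(d-1)}$ in the singular values of the mode unfoldings, and this exponent is optimal.

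## 1 Introduction

Large multi-dimensional arrays are commonly stored through a *Tucker decomposition*, which consists of a small core tensor and one factor matrix for each mode. Once the array has been compressed, its structure has to be read from the core. Much of this structure is described by the singular values of the *unfolding matrices*, which determine the numerical rank in each mode. It is therefore natural to ask how much of this information a small core can retain.

For matrices the question is well understood. Following Demmel, Grigori and Rusciano [4], a rank-$k$ approximation $\widetilde A$ of $A$ is *spectrum preserving* with factor $\gamma$ if $\sigma_j(A)/\gamma\le\sigma_j(\widetilde A)\le\sigma_j(A)$ for all $j\le k$. The truncated SVD has $\gamma=1$. The strong rank-revealing QR factorization of Gu and Eisenstat [8] has a factor that is a low-degree polynomial in the dimensions.

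For tensors, the standard compression method is the truncated *higher-order SVD (HOSVD)* [3]. Frenkiel, Grigori and Beaupère [7] propose a parallel alternative, *HO-QRTP*, which is built on QR with tournament pivoting. They discuss spectrum preservation for the underlying matrix factorizations, but their analysis of the compressed tensor concerns only the Frobenius error. In an experiment [7, Figure 6] they observe that the leading singular values of the unfoldings survive the compression. This does not follow from the matrix theory, because each factor matrix acts on all the unfoldings and is chosen with regard to only one of them. In fact, Section 3.1 gives a $4\times3\times3$ tensor on which HOSVD, and HO-QRTP with any pivots, send one of the leading singular values to zero.

This leads to the question studied here: does every tensor have a spectrum-preserving Tucker compression, and with what factor? Let $\mathcal A\in\mathbb R^{n\times\cdots\times n}$ have order $d\ge 3$, and let $1\le k\le n$. We construct a compression $\widetilde{\mathcal A}$ with a $k\times\cdots\times k$ core whose unfoldings satisfy
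$$\frac{\sigma_j(A_i)}{\kappa_d\,\gamma}\le\sigma_j(\widetilde A_i)\le\sigma_j(A_i),\qquad 1\le i\le d,\quad 1\le j\le k, \tag{1}$$
where $\kappa_d$ depends only on $d$ and
$$\gamma=\min\{n^{(d-2)/2},\ (n/k)^{(d-1)/2}\}.$$
We also prove that the order of $\gamma$ cannot be improved. For $d=3$, for example, the optimal factor stays of order $\sqrt n$ for all $k\le\sqrt n$ and then decreases like $n/k$. Theorems 4.2 and 4.4 give the optimal order for unequal dimensions and for every matricization, including those used by the tensor-train and hierarchical formats. Theorems 4.5 and 4.6 describe the conflict between (1) and accuracy in the Frobenius norm.

The closest earlier results concern $k=1$, where (1) compares the spectral norm of a tensor with those of its unfoldings. Such inequalities are given by Wang, Dao Duc, Fischer and Song [17]. Their optimal order follows from the estimates for the best rank-one approximation ratio discussed by Li, Nakatsukasa, Soma and Uschmajew [13]. The case $k=1$ of (1) and of its optimality is thus not new. Hackbusch and Uschmajew [10] and Domanov, Stegeman and De Lathauwer [5] study how the spectra of different unfoldings of one tensor constrain each other. Karam [11] studies which notions of rank survive the passage to a small subtensor. We know of no earlier work that determines the factor in (1) for $k\ge2$.

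The main difficulty is that each factor matrix has exactly $k$ columns and has to serve all the unfoldings. With a large multiple of $k$ columns, a single mode can be compressed by a Gaussian matrix, using lower-tail estimates such as those of Oliveira [14]. With exactly $k$ columns this can lose a further factor of order $k$, since the smallest singular value of a square Gaussian matrix is of order $k^{-1/2}$ rather than $k^{1/2}$ [6]. We show that the obstruction is confined to a bounded number of subspaces. We then remove it with a matrix version of the sign argument in Bang's solution of the plank problem [1].

The paper has the following structure. Section 2 fixes notation and states the probabilistic facts that we use. Section 3 shows how to compress one mode while controlling every unfolding. Section 4 presents the algorithm, proves (1) and its optimality, and discusses error bounds and cost. Section 5 concludes.

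## 2 Background

### 2.1 Unfoldings and Tucker Compression

Throughout, $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$, $d\ge3$ and $1\le k\le\min_l n_l$. A *frame* is a matrix with $k$ orthonormal columns. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the positive semidefinite order. Two frames of the same size satisfy
$$\|UU^T-VV^T\|=\|(I-VV^T)U\|=\|(I-UU^T)V\|. \tag{2}$$

Let $\alpha$ be a nonempty proper subset of $\{1,\dots,d\}$, with complement $\bar\alpha$, and let $n_\alpha=\prod_{l\in\alpha}n_l$. The *matricization* $A_\alpha\in\mathbb R^{n_\alpha\times n_{\bar\alpha}}$ has its rows indexed by the modes in $\alpha$ and its columns by the other modes. The $i$-mode unfolding is $A_i=A_{\{i\}}$. The order of the columns plays no role here, so our results apply equally to the partitioned unfoldings of [7].

For matrices $X_l$ with $n_l$ rows, let $X_{\otimes\alpha}$ be the Kronecker product of the $X_l$ with $l\in\alpha$. Then
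$$(\mathcal A\times_1X_1^T\cdots\times_dX_d^T)_\alpha=X_{\otimes\alpha}^T\,A_\alpha\,X_{\otimes\bar\alpha}. \tag{3}$$
In particular, a mode product with a matrix of norm at most 1 does not increase any singular value of any matricization. We refer to this as *monotonicity*.

Frames $U_l\in\mathbb R^{n_l\times k}$ define a core and a *compression*,
$$\mathcal C=\mathcal A\times_1U_1^T\cdots\times_dU_d^T,\qquad \widetilde{\mathcal A}=\mathcal C\times_1U_1\cdots\times_dU_d.$$
Corresponding matricizations of $\mathcal C$ and $\widetilde{\mathcal A}$ have the same nonzero singular values. Since $\widetilde{\mathcal A}$ is an orthogonal projection of $\mathcal A$,
$$\sum_j\big(\sigma_j^2(A_\alpha)-\sigma_j^2(\widetilde A_\alpha)\big)=\|\mathcal A-\widetilde{\mathcal A}\|_F^2,$$
and every term on the left is nonnegative. Singular values well above the error are therefore always preserved. The identity gives no lower bound for those below the error.

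A best approximation $\mathcal A_{\rm best}$ of multilinear rank at most $(k,\dots,k)$ exists and is a compression. The *HOSVD factors* consist of $k$ leading left singular vectors of each $A_l$, and their compression satisfies [9, Theorem 10.3]
$$\|\mathcal A-\widetilde{\mathcal A}\|_F\le\sqrt d\,\|\mathcal A-\mathcal A_{\rm best}\|_F. \tag{4}$$

Our bounds are expressed through the quantities
$$g_\alpha=\left(\frac{n_\alpha}{\max\{k^{|\alpha|},\ \max_{l\in\alpha}n_l\}}\right)^{1/2},\qquad \gamma_i=g_{\{1,\dots,d\}\setminus\{i\}}. \tag{5}$$
Note that $g_{\{i\}}=1$. If all the dimensions equal $n$, then $\gamma_i$ is the factor $\gamma$ in (1).

### 2.2 Gaussian Estimates

We use the following standard facts, in which $t>0$.

**(F1)** If $F$ is a 1-Lipschitz function of a standard Gaussian vector, then $\Pr(F>\mathbb EF+t)\le e^{-t^2/2}$ [2].

**(F2)** Let $\Gamma$ be a standard Gaussian $N\times s$ matrix with $N\ge s$. Each of the events $\|\Gamma\|>\sqrt N+\sqrt s+t$ and $\sigma_s(\Gamma)<\sqrt N-\sqrt s-t$ has probability at most $e^{-t^2/2}$ [2, Theorem II.13].

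**(F3)** Let $Q=\sum_aw_a\xi_a^2$, where $w_a\ge0$ and the $\xi_a$ are independent standard Gaussians. Then $|Q-\mathbb EQ|>2\|w\|_2\sqrt t+2\|w\|_\infty t$ with probability at most $2e^{-t}$ [12, Lemma 1].

**(F4)** The unit ball and the unit sphere of an $r$-dimensional normed space contain $\varepsilon$-nets with at most $(1+2/\varepsilon)^r$ points. For a symmetric matrix $Z$ and a $\frac14$-net $\mathcal N$ of the Euclidean unit sphere, $\|Z\|\le2\max_{x\in\mathcal N}|x^TZx|$. See [16, Chapter 4].

## 3 Compression of a Single Mode

### 3.1 An Example

Let $k=3$, and let $\mathcal A\in\mathbb R^{4\times3\times3}$ have the four nonzero entries
$$\mathcal A_{121}=4,\qquad\mathcal A_{231}=3,\qquad\mathcal A_{312}=2,\qquad\mathcal A_{413}=1.$$
Only the first mode needs to be compressed. We have
$$A_1A_1^T={\rm diag}(16,9,4,1),\quad A_2A_2^T={\rm diag}(5,16,9),\quad A_3A_3^T={\rm diag}(25,4,1).$$
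The HOSVD factor $U_1$ spans a coordinate subspace. So does the HO-QRTP factor, whichever pivots are chosen. Indeed, $A_1$ is wide, and in that case [7, (12)–(13)] produces a basis for three columns of $A_1A_1^T$. Both methods therefore delete one of the four entries, which gives $\sigma_3(\widetilde A_2)=0$ or $\sigma_3(\widetilde A_3)=0$.

Now let $U_1$ span the orthogonal complement of $(1,1,1,1)^T$. A direct computation gives $\widetilde A_i\widetilde A_i^T\succeq\frac12A_iA_i^T$ for $i=2,3$, and interlacing gives $\sigma_j(\widetilde A_1)\ge\sigma_{j+1}(A_1)$. All nine leading singular values are then preserved within a factor 2. The rest of this section constructs such a factor matrix for an arbitrary tensor.

### 3.2 Correction by Householder Reflections

The next lemma is Bang's argument [1], with signs replaced by orthogonal matrices and sign changes replaced by reflections.

**Lemma 3.1.** *Let $G\in\mathbb R^{n\times k}$, let $V_1,\dots,V_p\in\mathbb R^{n\times k}$ be frames, and let $\eta>0$. There are orthogonal matrices $W_1,\dots,W_p\in\mathbb R^{k\times k}$ such that $X=G+\eta\sum_tV_tW_t$ satisfies*
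$$\sigma_k(V_t^TX)\ge\eta/2,\qquad 1\le t\le p.$$
*They can be found with at most $k(\|G\|+p\eta)^2/(2\eta^2)$ Householder reflections.*

*Proof.* Start with all $W_t=I$. Suppose that $\|V_t^TXx\|<\eta/2$ for some $t$ and some unit vector $x$. Replace $W_t$ by $W_t(I-2xx^T)$. Then $X$ becomes $X'=X-2\eta V_tW_txx^T$, and
$$\|X'\|_F^2=\|X\|_F^2-4\eta\,(W_tx)^TV_t^TXx+4\eta^2>\|X\|_F^2+2\eta^2.$$
Since $\|X\|_F^2\le k(\|G\|+p\eta)^2$ at all times, the process stops within the stated number of steps. □

### 3.3 One Projection for Several Gram Matrices

The Gram matrix of an unfolding depends on the projector applied in another mode through a map $M\mapsto\sum_aK_a^TMK_a$, that is, through a completely positive map. The following theorem about such maps is our main tool.

**Theorem 3.2.** *(Simultaneous compression) Let $1\le k\le n$. For $1\le i\le m$, let $\Phi_i(M)=\sum_aK_{ia}^TMK_{ia}$ be a finite sum with $K_{ia}\in\mathbb R^{n\times k}$. There is a frame $U\in\mathbb R^{n\times k}$ such that*
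$$\Phi_i(UU^T)\succeq\frac{10^{-20}}{m^4}\,\frac kn\,\Phi_i(I),\qquad1\le i\le m.$$

The constant does not depend on $n$, on $k$, or on the number of terms. The map $M\mapsto{\rm tr}(M)I_k$ shows that the factor $k/n$ is necessary. The map $M\mapsto V^TMV$, with $V$ a frame, shows that $k$ columns are necessary.

*Proof.* We split each map into a bounded number of large terms and a remainder. Two Gaussian blocks deal with the remainders, and Lemma 3.1 deals with the large terms.

**Step 1 (splitting).** Discard the maps that are zero. Every $K_{ia}$ vanishes on the kernel of $\Phi_i(I)$. After restricting to the range of $\Phi_i(I)$ and applying a congruence, we may thus assume that $K_{ia}\in\mathbb R^{n\times r_i}$ with $r_i\le k$, and that $\Phi_i(I)=I$.

Replacing $K_{ia}$ by $\sum_bO_{ab}K_{ib}$, with $O$ orthogonal, does not change $\Phi_i$. We may therefore also assume that, for each $i$, the $K_{ia}$ are orthogonal in the Frobenius inner product and have nonincreasing norms. Put $L=2\cdot10^5m$, and add zero terms if there are fewer than $L$. Since $\sum_a\|K_{ia}\|_F^2=r_i\le k$, we have $\|K_{ia}\|_F^2\le k/L$ for $a>L$. Hence
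$$\sum_{a>L}\|K_{ia}\|_F^4\le k^2/L. \tag{6}$$
Define
$$H_i=\sum_{a\le L}K_{ia}^TK_{ia},\qquad\Psi_i(M)=\sum_{a>L}K_{ia}^TMK_{ia},\qquad S_i(G)=H_i+\Psi_i(GG^T).$$
Then $\Psi_i(I)\preceq I$, $S_i(G)\succeq0$, and $S_i(G)-I=\Psi_i(GG^T-I)$.

**Step 2 (first Gaussian block).** Let $\xi\in\mathbb R^n$ be a standard Gaussian vector. The $(u,v)$ entry of $\Psi_i(\xi\xi^T)$ is $\xi^TB_{uv}\xi$, where $B_{uv}=\sum_{a>L}K_{ia}e_ue_v^TK_{ia}^T$. Its variance is at most $2\|B_{uv}\|_F^2$. By orthogonality and (6),
$$\sum_{u,v}\|B_{uv}\|_F^2=\sum_{a,b>L}\langle K_{ia},K_{ib}\rangle_F^2\le k^2/L.$$
Let $s_1=\lceil k/2\rceil$, and let $G_1\in\mathbb R^{n\times s_1}$ have independent $N(0,1/s_1)$ entries. Since $G_1G_1^T$ is an average of $s_1$ independent copies of $\xi\xi^T$,
$$\mathbb E\|S_i(G_1)-I\|_F^2\le\frac{2k^2}{Ls_1}\le\frac{4k}L.$$
We now use Markov's inequality, and (F2) with $t=2\sqrt n$. With probability at least $1-\frac14-e^{-2}>\frac12$,
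$$\sum_i\|S_i(G_1)-I\|_F^2\le\frac{16mk}L\qquad\text{and}\qquad\|G_1\|\le7\sqrt{n/k}. \tag{7}$$
Fix such a $G_1$. Let $\mathcal E_i$ be the span of the eigenvectors of $S_i(G_1)$ with eigenvalues below $\frac12$. Each of these eigenvalues contributes more than $\frac14$ to the sum in (7), so
$$\sum_i\dim\mathcal E_i\le\frac{64mk}{L}=\frac k{3125}. \tag{8}$$

**Step 3 (second Gaussian block).** Let $s_2=k-s_1$. If every $\mathcal E_i$ is zero, let $G_2$ be the $n\times s_2$ zero matrix, which is empty when $k=1$. Otherwise $k\ge3125$ by (8), so $s_2\ge k/3$. In that case let $G_2\in\mathbb R^{n\times s_2}$ have independent $N(0,1/s_2)$ entries.

For a unit vector $x$, the matrix $R=\sum_{a>L}K_{ia}xx^TK_{ia}^T$ is positive semidefinite with trace at most 1. Moreover, $x^T(S_i(G_2)-I)x=Q-\mathbb EQ$, where $Q={\rm tr}(G_2^TRG_2)$. This variable has the form in (F3), with $\|w\|_2\le s_2^{-1/2}$ and $\|w\|_\infty\le s_2^{-1}$. By (F3) and (F4), any fixed subspace $\mathcal F$ satisfies
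$$\max_{x\in\mathcal F,\ \|x\|=1}|x^T(S_i(G_2)-I)x|\le4\big(\sqrt{3t/k}+3t/k\big),$$
except with probability $2\cdot9^{\dim\mathcal F}e^{-t}$.

For each $i$ with $\mathcal E_i\ne0$ we apply this twice: to $\mathcal F=\mathbb R^{r_i}$ with $t=3k$, and to $\mathcal F=\mathcal E_i$ with $t=k/300$. The resulting bounds are $48$ and $0.44$. By $r_i\le k$ and (8), each failure probability is at most $2e^{-k/400}$. There are at most $k/3125$ such indices $i$, so the total failure probability is at most
$$\frac{4k}{3125}\,e^{-k/400}\le\frac{1600}{3125\,e}<\frac15.$$
Using (F2) again, with probability greater than $\frac12$ we have $\|G_2\|\le7\sqrt{n/k}$ and, for all $i$ with $\mathcal E_i\neq0$,
$$\|S_i(G_2)\|\le49,\qquad y^TS_i(G_2)y\ge\tfrac12\|y\|^2\quad\text{for }y\in\mathcal E_i. \tag{9}$$
Fix such a $G_2$.

In both cases put $G=[G_1\ G_2]$, so that $\|G\|\le10\sqrt{n/k}$. We claim that
$$2H_i+\Psi_i(GG^T)=S_i(G_1)+S_i(G_2)\succeq\tfrac1{400}I,\qquad1\le i\le m. \tag{10}$$
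This is clear if $\mathcal E_i=0$. Otherwise write $x=y+z$ with $y\in\mathcal E_i$ and $z\perp\mathcal E_i$. The definition of $\mathcal E_i$ gives $\|z\|^2\le2x^TS_i(G_1)x$, and (9) gives
$$\|y\|^2\le2(x-z)^TS_i(G_2)(x-z)\le4x^TS_i(G_2)x+196\|z\|^2.$$
Thus $\|x\|^2\le4x^TS_i(G_2)x+394\,x^TS_i(G_1)x$, which proves (10).

**Step 4 (correction).** For $i\le m$ and $a\le L$, choose a frame $V_{ia}\in\mathbb R^{n\times k}$ whose range contains that of $K_{ia}$. Apply Lemma 3.1 to $G$ and these $p=mL$ frames, with $\eta=1/(40p)$. The resulting matrix $X$ has rank $k$ and satisfies $\|X-G\|\le\frac1{40}$.

It follows that $GG^T\preceq2XX^T+\frac1{800}I$, and so (10) gives
$$H_i+\Psi_i(XX^T)\succeq\tfrac1{1600}I.$$
The square matrices $X^TV_{ia}$ have smallest singular value at least $\eta/2$. Hence $K_{ia}^TXX^TK_{ia}\succeq\frac{\eta^2}4K_{ia}^TK_{ia}$ for $a\le L$, and
$$\Phi_i(XX^T)\succeq\frac{\eta^2}4H_i+\Psi_i(XX^T)\succeq\frac{\eta^2}{6400}I.$$
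Finally, let $U$ be a frame for the range of $X$. Since $\|X\|\le11\sqrt{n/k}$, we have $XX^T\preceq121\frac nkUU^T$. Therefore $\Phi_i(UU^T)\succeq(\eta/880)^2\frac knI$, where $\eta/880=(7.04\cdot10^9m^2)^{-1}\ge10^{-10}m^{-2}$. □

From now on we put $\theta=10^{-10}\,4^{1-d}$.

**Corollary 3.3.** *Let $\mathcal B$ be a tensor of order between $2$ and $d$ whose dimensions are all at least $k$. Let $\mathcal S$ be a subspace of dimension $r\ge k$ that contains the mode-$l$ fibers of $\mathcal B$. There is a frame $U$ with columns in $\mathcal S$ such that*
$$\sigma_j\big((\mathcal B\times_lU^T)_\alpha\big)\ge\theta\sqrt{k/r}\;\sigma_j(B_\alpha)$$
*for every matricization $\alpha$ and every $j\le k$. Given a frame $V$ with columns in $\mathcal S$, we may also require that $\sigma_k(V^TU)\ge\theta\sqrt{k/r}$.*

*Proof.* Using orthonormal coordinates on $\mathcal S$, we may assume that mode $l$ has dimension $r$. Since $B_{\bar\alpha}=B_\alpha^T$, it suffices to treat the sets $\alpha$ with $l\notin\alpha$. There are at most $2^{d-1}-1$ of them.

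For such a set, order the columns so that $B_\alpha=[M_1\ M_2\ \cdots]$, where the $r$ columns of each block $M_a$ are indexed by mode $l$. The compressed matricization is $B'_\alpha=[M_1U\ M_2U\ \cdots]$. Let $Y$ consist of $k$ leading left singular vectors of $B_\alpha$, and define $\Phi_\alpha$ by the terms $K_a=M_a^TY$. Then
$$\Phi_\alpha(I)={\rm diag}\big(\sigma_1^2(B_\alpha),\dots,\sigma_k^2(B_\alpha)\big),\qquad\Phi_\alpha(UU^T)=(Y^TB'_\alpha)(Y^TB'_\alpha)^T.$$
Apply Theorem 3.2 to these maps and to $M\mapsto V^TMV$, so that $m\le2^{d-1}$. The claims follow by comparing eigenvalues, since $\sigma_j(B'_\alpha)\ge\sigma_j(Y^TB'_\alpha)$. □

## 4 Algorithm: Spectrum-Preserving Compression of a Tensor

Applying Corollary 3.3 to the $d$ modes in turn would give a factor of order $(n/k)^{d/2}$ for an equidimensional tensor. To reach the optimal order we proceed in two stages. We first treat each matricization separately, which yields subspaces of dimension at most $2^{d-1}k$. We then reduce these subspaces to dimension $k$, which costs only a constant. The first stage uses the following lemma.

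**Lemma 4.1.** *Let $\beta$ be a nonempty proper subset of the modes, and let $M$ have $n_\beta$ columns and at least $k$ rows. There are frames $W_l\in\mathbb R^{n_l\times k}$, $l\in\beta$, such that*
$$\sigma_j(MW_{\otimes\beta})\ge\theta^{|\beta|}\,\sigma_j(M)/g_\beta,\qquad1\le j\le k.$$

*Proof.* Let $Y$ consist of $k$ leading left singular vectors of $M$. It suffices to prove the claim for $Y^TM$, which we regard as a tensor with the modes in $\beta$ and one further mode of dimension $k$.

Let $h$ be a mode of largest dimension in $\beta$. Apply Corollary 3.3 in turn to the modes $l\in\beta\setminus\{h\}$, with $r=n_l$. All modes other than $h$ now have dimension $k$, so there are only $k^{|\beta|}$ fibers in mode $h$. We can therefore compress mode $h$ with $r=\min\{n_h,k^{|\beta|}\}$. The product of the ratios $k/r$ is
$$\frac{k^{|\beta|}\,n_h}{n_\beta\min\{n_h,k^{|\beta|}\}}=\frac{\max\{n_h,k^{|\beta|}\}}{n_\beta}=g_\beta^{-2}.\qquad\square$$

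The algorithm also takes reference frames $V_l$ as input. They may be chosen arbitrarily, and they matter only in Section 4.3.

---

**Algorithm 1** Spectrum-preserving Tucker compression

**Input:** A tensor $\mathcal A$, a rank $k$, and frames $V_l\in\mathbb R^{n_l\times k}$

**Output:** A core $\mathcal C$ and frames $U_1,\dots,U_d$

1. For each of the $2^{d-1}-1$ unordered pairs $\{\alpha,\bar\alpha\}$:
   - Apply Lemma 4.1 to $A_\alpha$ to get frames $W_l^\alpha$, $l\in\bar\alpha$.
   - Apply Lemma 4.1 to $(A_\alpha W^\alpha_{\otimes\bar\alpha})^T$ to get frames $W_l^\alpha$, $l\in\alpha$.
2. Let $\mathcal S_l$ be the sum of the ranges of $V_l$ and of all the $W_l^\alpha$, and let $P_l$ be the orthogonal projector onto $\mathcal S_l$.
3. Set $\mathcal C=\mathcal A\times_1P_1\cdots\times_dP_d$.
4. For $l=1,\dots,d$: apply Corollary 3.3 to $\mathcal C$, $\mathcal S_l$ and $V_l$ to get $U_l$, and replace $\mathcal C$ by $\mathcal C\times_lU_l^T$.
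5. Return $\mathcal C,U_1,\dots,U_d$.

---

### 4.1 Singular Value Bounds

**Theorem 4.2.** *(Spectrum preservation) Let $\kappa_d=2^{d(d-1)/2}\theta^{-2d}$. The compression defined by Algorithm 1 satisfies*
$$\frac{\sigma_j(A_\alpha)}{\kappa_d\,g_\alpha g_{\bar\alpha}}\le\sigma_j(\widetilde A_\alpha)\le\sigma_j(A_\alpha)$$
*for all matricizations $\alpha$ and all $j\le k$. Moreover, $\sigma_k(V_l^TU_l)\ge1/\kappa_d$ for every $l$.*

*Proof.* The upper bound is monotonicity. After line 1, Lemma 4.1 gives
$$\sigma_j\big((W^\alpha_{\otimes\alpha})^TA_\alpha W^\alpha_{\otimes\bar\alpha}\big)\ge\frac{\theta^d\,\sigma_j(A_\alpha)}{g_\alpha g_{\bar\alpha}}.$$
We have $(W_l^\alpha)^TP_l=(W_l^\alpha)^T$. By (3) and monotonicity, the tensor in line 3 therefore satisfies the same lower bound for every $\alpha$.

Products in other modes keep the mode-$l$ fibers in $\mathcal S_l$, and $k\le\dim\mathcal S_l\le2^{d-1}k$. Each of the $d$ steps in line 4 thus multiplies the lower bounds by at least $\theta\,2^{-(d-1)/2}$. It also gives $\sigma_k(V_l^TU_l)\ge\theta\,2^{-(d-1)/2}\ge1/\kappa_d$. Since $U_l^TP_l=U_l^T$, the returned tensor is the core of $\mathcal A$ for the frames $U_l$. □

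Taking $\alpha=\{i\}$ gives (1).

### 4.2 Optimality

The lower bound uses a subspace of tensors that has small overlap with every product of $k$-dimensional subspaces. Its construction extends the usual net estimate for the spectral norm of a random tensor (see, e.g., [13, 15]).

**Lemma 4.3.** *Let $\kappa_d'=8\big(1+\sqrt{2d\log(1+4d)+4}\big)$. For every nonempty proper subset $\beta$ of the modes there is a frame $Y\in\mathbb R^{n_\beta\times k}$ such that, for all matrices $E_l\in\mathbb R^{n_l\times k}$,*
$$\|E_{\otimes\beta}^TY\|_F\le\frac{\kappa_d'\sqrt k}{g_\beta}\prod_{l\in\beta}\|E_l\|.$$

*Proof.* By homogeneity it suffices to bound the left side by $\kappa'_d\sqrt k/g_\beta$ when all $\|E_l\|\le1$. If $n_\beta<16k$, then $g_\beta\le4$ and any frame will do. Otherwise put $q=|\beta|$ and $\mu=n_\beta/g_\beta^2$, and let $\Gamma$ be a standard Gaussian $n_\beta\times k$ matrix. By (F2), $\sigma_k(\Gamma)\ge\sqrt{n_\beta}/4$ except with probability $e^{-n_\beta/8}\le e^{-2}$.

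For fixed $E_l$, the function $\Gamma\mapsto\|E_{\otimes\beta}^T\Gamma\|_F$ is 1-Lipschitz, and its mean is at most $\sqrt{k^{q+1}}\le\sqrt{k\mu}$. Choose a $1/(2q)$-net in the spectral-norm unit ball of each $\mathbb R^{n_l\times k}$. By (F4) the product of these nets has at most $(1+4q)^{qk\mu}$ elements. By (F1), except with probability $e^{-2}$, all of them satisfy
$$\|E_{\otimes\beta}^T\Gamma\|_F\le\big(1+\sqrt{2q\log(1+4q)+4}\big)\sqrt{k\mu}.$$
Let $\Sigma$ be the supremum of the left side over the product of the unit balls. Replacing the $q$ factors by net points one at a time changes the value by at most $q\cdot\Sigma/(2q)$. Thus $\Sigma$ is at most twice the displayed bound.

Both events occur together with positive probability, and then $Y=\Gamma(\Gamma^T\Gamma)^{-1/2}$ has the required property. □

**Theorem 4.4.** *(Optimality) For all dimensions $n_l\ge k$ and every matricization $\alpha$, there is a tensor with $\sigma_1(A_\alpha)=\dots=\sigma_k(A_\alpha)=1$ for which every compression satisfies*
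$$\sigma_k(\widetilde A_\alpha)\le\frac1k\sum_{j=1}^k\sigma_j(\widetilde A_\alpha)\le\frac{(\kappa_d')^2}{g_\alpha g_{\bar\alpha}}.$$

*Proof.* Let $Y$ and $Z$ be the frames of Lemma 4.3 for $\alpha$ and $\bar\alpha$, and define $\mathcal A$ by $A_\alpha=YZ^T$. By (3), the corresponding matricization of the core is $(U_{\otimes\alpha}^TY)(U_{\otimes\bar\alpha}^TZ)^T$. The sum of its singular values is at most
$$\|U_{\otimes\alpha}^TY\|_F\,\|U_{\otimes\bar\alpha}^TZ\|_F\le\frac{(\kappa_d')^2\,k}{g_\alpha g_{\bar\alpha}}.\qquad\square$$

### 4.3 Error Bounds

Theorem 4.2 does not control $\|\mathcal A-\widetilde{\mathcal A}\|_F$. To control it, we run Algorithm 1 after damping the part of the tensor that lies outside a set of accurate factors.

**Theorem 4.5.** *Let $0<\delta\le1$ and $\kappa_d''=(d+1)^{d-1}\kappa_d^{\,d}$. For each of the properties (a) and (b) below, there is a compression that has this property and satisfies*
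$$\sigma_j(\widetilde A_i)\ge\frac{\delta^{d-1}}{\kappa_d''\,\gamma_i}\,\sigma_j(A_i),\qquad1\le i\le d,\quad1\le j\le k. \tag{11}$$

*(a) For given HOSVD factors $V_l$, we have $\|U_lU_l^T-V_lV_l^T\|\le\delta$ for all $l$, and*
$$\|\mathcal A-\widetilde{\mathcal A}\|_F\le\sqrt d\,\|\mathcal A-\mathcal A_{\rm best}\|_F+\delta\|\mathcal A\|_F.$$

*(b) We have $\|\mathcal A-\widetilde{\mathcal A}\|_F\le\|\mathcal A-\mathcal A_{\rm best}\|_F+\delta\|\mathcal A\|_F$.*

*Proof.* Put $\tau=\delta/((d+1)\kappa_d)<1$. For frames $V_1,\dots,V_d$, let $\mathcal A^V$ be the corresponding compression, and let
$$D_l=V_lV_l^T+\tau(I-V_lV_l^T),\qquad\mathcal B=\mathcal A\times_1D_1\cdots\times_dD_d.$$
Suppose for the moment that
$$\sigma_j(B_i)\ge\tau^{d-1}\sigma_j(A_i),\qquad 1\le i\le d,\quad 1\le j\le k. \tag{12}$$
Apply Theorem 4.2 to $\mathcal B$ and the frames $V_l$, and call the resulting frames $W_l$. Factor $D_lW_l=U_lR_l$ with $U_l$ a frame, so that $\|R_l\|\le1$. The core of $\mathcal B$ for the $W_l$ is obtained from the core of $\mathcal A$ for the $U_l$ by mode products with the $R_l^T$. Monotonicity and (12) thus give (11).

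For $u=D_lW_lx$ we have $\|(I-V_lV_l^T)u\|\le\tau\|x\|$ and $\|u\|\ge\|V_l^TW_lx\|\ge\|x\|/\kappa_d$. Using (2), and then changing one projector at a time, we obtain
$$\|U_lU_l^T-V_lV_l^T\|\le\kappa_d\tau,\qquad\|\widetilde{\mathcal A}-\mathcal A^V\|_F\le d\kappa_d\tau\|\mathcal A\|_F. \tag{13}$$

It remains to choose the $V_l$. Write $B_i=D_iM_i$, where $M_i=A_i\bigotimes_{l\ne i}D_l$. The Kronecker product is square, with smallest singular value at least $\tau^{d-1}$. Also $\sigma_j(B_i)\ge\sigma_j(V_i^TB_i)=\sigma_j(V_i^TM_i)$.

**Case (a).** For the HOSVD factors and $j\le k$,
$$\sigma_j(V_i^TM_i)\ge\tau^{d-1}\sigma_j(V_i^TA_i)=\tau^{d-1}\sigma_j(A_i).$$
This proves (12), and (a) follows from (4) and (13).

**Case (b).** By compactness, we can choose the $V_l$ to maximize $\|\mathcal B\|_F$. We have
$$\|\mathcal B\|_F^2=\tau^2\|M_i\|_F^2+(1-\tau^2)\|V_i^TM_i\|_F^2,$$
and $M_i$ does not depend on $V_i$. Hence $\|V_i^TM_i\|_F^2=\sum_{j\le k}\sigma_j^2(M_i)$. This forces $\sigma_j(V_i^TM_i)=\sigma_j(M_i)\ge\tau^{d-1}\sigma_j(A_i)$ for $j\le k$, which proves (12).

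For any frames, $\bigotimes_lD_l$ is the identity on the range of $\bigotimes_lV_lV_l^T$. It preserves the orthogonal complement of this range and has norm at most $\tau$ there. Thus
$$\|\mathcal A^V\|_F^2\le\|\mathcal B\|_F^2\le\|\mathcal A^V\|_F^2+\tau^2\|\mathcal A\|_F^2.$$
Comparing the maximizer with the factors of $\mathcal A_{\rm best}$ gives $\|\mathcal A_{\rm best}\|_F^2\le\|\mathcal A^V\|_F^2+\tau^2\|\mathcal A\|_F^2$. By Pythagoras,
$$\|\mathcal A-\mathcal A^V\|_F\le\|\mathcal A-\mathcal A_{\rm best}\|_F+\tau\|\mathcal A\|_F.$$
Now (b) follows from (13), since $(d\kappa_d+1)\tau\le\delta$. □

We now show that neither the additive error nor the power of $\delta$ can be avoided.

**Theorem 4.6.** *Let $k\ge2$, let $n_l\ge2k$ for all $l$, and fix a mode $i$. For every $0<\epsilon<1/\sqrt k$ there is a tensor with*
$$\sigma_k(A_i)=\epsilon,\qquad\|\mathcal A\|_F\le\sqrt{2k},\qquad\|\mathcal A-\mathcal A_{\rm best}\|_F\le\epsilon\sqrt k,$$
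*for which every compression satisfies*
$$\frac{\sigma_k(\widetilde A_i)}{\sigma_k(A_i)}\le\frac{2^{d/2}\kappa_d'}{\gamma_i}\prod_{l\ne i}\|U_lU_l^T-V_lV_l^T\|\le\frac{2^{d/2}\kappa_d'}{\gamma_i}\,\|\mathcal A-\widetilde{\mathcal A}\|_F^{\,d-1}, \tag{14}$$
*where the $V_l$ are HOSVD factors.*

*Proof.* We may take $i=1$ and $\beta=\{2,\dots,d\}$. Let $Y$ be the frame of Lemma 4.3 for the reduced dimensions $n_l-k$, $l\in\beta$. Let $g'$ be the corresponding quantity (5). Since $n_l-k\ge n_l/2$, we have $g'\ge2^{-(d-1)/2}\gamma_1$.

Let $\mathcal Y$ be the tensor whose mode-1 slices $2,\dots,k$ contain the first $k-1$ columns of $Y$, placed on the indices greater than $k$ in the modes of $\beta$. All its other entries are zero. Put
$$\mathcal A=\sum_{j=1}^ke_1\otimes e_j\otimes\cdots\otimes e_j+\epsilon\,\mathcal Y.$$
The first $k$ rows of $A_1$ are orthogonal, with norms $\sqrt k,\epsilon,\dots,\epsilon$, and the other rows vanish. The first summand has multilinear rank at most $(k,\dots,k)$. This gives the three stated properties.

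For $l\ge2$, and because $d\ge3$, the matrix $A_lA_l^T$ is block diagonal with leading block $I_k$. Its trailing block has trace $\epsilon^2(k-1)<1$. Hence $V_l$ spans $e_1,\dots,e_k$, and $A_lA_l^T\succeq V_lV_l^T$. Let $E_l$ consist of the last $n_l-k$ rows of $U_l$. By (2),
$$\|E_l\|=\|U_lU_l^T-V_lV_l^T\|=\|(I-U_lU_l^T)V_l\|\le\|(I-U_lU_l^T)A_l\|_F\le\|\mathcal A-\widetilde{\mathcal A}\|_F.$$
This gives the second inequality in (14).

Only the first $k$ rows of $A_1U_{\otimes\beta}$ can be nonzero, so its $k$-th singular value is at most the norm of any one of them. Rows $2,\dots,k$ are the first $k-1$ rows of $\epsilon Y^TE_{\otimes\beta}$. By monotonicity and Lemma 4.3,
$$\sigma_k(\widetilde A_1)\le\frac{\epsilon\,\|E_{\otimes\beta}^TY\|_F}{\sqrt{k-1}}\le\frac{\sqrt2\,\kappa_d'\,\epsilon}{g'}\prod_{l\ge2}\|E_l\|,$$
which gives the first inequality. □

**Corollary 4.7.** *Let $k\ge2$ and $n_l\ge2k$ for all $l$.*

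*(i) For any $K,\gamma\ge1$ there is a tensor for which no compression satisfies both $\|\mathcal A-\widetilde{\mathcal A}\|_F\le K\|\mathcal A-\mathcal A_{\rm best}\|_F$ and $\sigma_k(\widetilde A_1)\ge\sigma_k(A_1)/\gamma$.*

*(ii) For projectors within distance $\delta$ of the HOSVD projectors, the factor $\delta^{d-1}/\gamma_i$ in (11) is optimal up to a constant that depends only on $d$.*

*(iii) Under the error bound of Theorem 4.5(b), the exponent $d-1$ in (11) cannot be lowered, even with a constant that depends on $k$ and the dimensions.*

*Proof.* For (i), the right side of (14) is $O(\epsilon^{d-1})$ as $\epsilon\to0$. Part (ii) is the first inequality in (14). For (iii), take $\epsilon\le\delta$. The error is then at most $3\delta\sqrt k$, so (14) bounds the ratio by $O(\delta^{d-1})$. □

Part (i) applies to every quasi-optimal compression method, and in particular to $\mathcal A_{\rm best}$ itself.

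### 4.4 Cost of the Algorithm

We work in exact arithmetic with $d$ fixed, count an SVD as a polynomial number of operations, and assume access to Gaussian samples. Algorithm 1 uses Theorem 3.2 a total of $d\,2^{d-1}$ times, each time with $m\le2^{d-1}$. Step 1 of its proof consists of SVDs. Steps 2 and 3 draw a Gaussian matrix until conditions that can be checked by SVDs hold, and each draw succeeds with probability greater than $\frac12$. By Lemma 3.1, Step 4 uses at most $121n/(2\eta^2)=O(n)$ reflections, where $n\le\max_ln_l$. Each reflection is found from a bounded number of $k\times k$ SVDs.

The output therefore always satisfies Theorem 4.2, and the expected cost is polynomial in the number of entries of $\mathcal A$. The same holds for Theorem 4.5(a). Theorem 4.5(b) uses a global maximizer and is only an existence statement.

## 5 Conclusion

Every real tensor whose dimensions are at least $k$ has a $k\times\cdots\times k$ core that preserves the $k$ leading singular values of all its matricizations, up to a factor that depends only on $k$ and the dimensions. For fixed order $d$ we have determined the optimal growth of this factor. For matrices, the truncated SVD is best both for the error and for the spectrum. For tensors with $k\ge2$ and dimensions at least $2k$, the two goals conflict, and the trade-off between them has exponent $d-1$.

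Our constants are too large to be of numerical use, and we have not addressed communication. It remains open to find the correct dependence on $d$, and to compute such factor matrices at the communication cost of HO-QRTP.
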